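# Optimal Dimension-Free Rates for Equations That Are Monotone Relative to an Unknown Strongly Monotone Lipschitz Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Lipschitz operator $A$ on a Hilbert space have a zero and be monotone relative to a strongly monotone Lipschitz map $\Psi$. We construct an explicit method that evaluates only $A$ and converges strongly to a zero. Given bounds on the constants and a bound $\vartheta$ on the sector angle of the Jacobians of $\Psi$, its residual after $n$ evaluations is $O(n^{-(1-2\vartheta/\pi)})$. No deterministic or randomized method that evaluates only $A$ has a better worst-case order, uniformly in the dimension, over maps with that angle.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $\Psi:H\to H$ be $\zeta$-strongly monotone and $L$-Lipschitz. An operator $A:H\to H$ is *$\Psi$-monotone* if
$$\langle Au-Av,\Psi u-\Psi v\rangle\ge0\qquad(u,v\in H).$$

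**Problem 1.** Let $A$ be Lipschitz and $\Psi$-monotone, with $A^{-1}(0)\neq\emptyset$. Find a zero of $A$ using values of $A$ only.

Ma [1] solved a split variational inequality and equilibrium problem with a nonlinear strongly monotone transformation $\Psi$, assuming inverse strong $\Psi$-monotonicity. That algorithm works in the variable $\Psi u$ and inverts $\Psi$ exactly at every step. Problem 1 asks whether relative monotonicity still helps when the transformation can be neither inverted nor observed, and at what cost.

Methods for such problems usually rely on access to $\Psi$. If $\Psi^{-1}$ is available, then $A\Psi^{-1}$ is monotone and the residual can be made $O(1/n)$ [2]. Implicit methods for general variational inequalities and warped proximal methods solve an auxiliary nonlinear problem at each step [3, 4]. Methods for hidden monotone games use the Jacobian of the transformation or solve least squares problems involving it [5, 6]. Smith and Jalilzadeh [7] avoid inversion by assuming cocoercivity or monotonicity properties of the residual itself. One case is classical: if $\Psi$ is a gradient, ordinary steps in $u$ are mirror steps in $\Psi u$ [8].

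In general, $A$ is far from monotone. In the plane, let $\Psi$ be rotation through $\vartheta\in(0,\pi/2)$, and let $A$ be $t>0$ times rotation through $\pi/2+\vartheta$. Then $A$ is $\Psi$-monotone, but
$$\langle Au,u\rangle=-t^{-1}\sin\vartheta\,\|Au\|^2 .$$
Every positive step along $-Au$ moves away from the solution. Direct sums with $t\to0$ satisfy no cohypomonotonicity or weak Minty condition of the kind used in [9]. They are not gradients either, as required in [10].

We determine the dimension-free complexity of Problem 1. It is governed by the sector angle $\vartheta$ of $\Psi$, defined in Section 2, through
$$\alpha=1-\frac{2\vartheta}{\pi}.\tag{1}$$

- Given bounds on $\vartheta$, on $L/\zeta$ and on the Lipschitz constant of $A$, an explicit method converges strongly and has residual $O(n^{-\alpha})$, with no logarithmic loss (Theorem 10).
- This order is optimal, even for randomized methods and inverse strongly $\Psi$-monotone operators. For strongly $\Psi$-monotone operators we also obtain the optimal order of linear convergence (Theorems 10 and 11).
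- Without knowing any constants, one can retain strong convergence and every exponent below $\alpha$ (Corollary 12).

If only $\zeta$ and $L$ are prescribed, the optimal exponent is $\frac2\pi\arcsin(\zeta/L)$. If $\Psi$ is a gradient, it is $1$, whatever the value of $L/\zeta$. We count evaluations of $A$, not arithmetic or memory, and the dimension in the lower bound grows with $n$.

The basic iteration uses the fractional integration weights of [11] and operator extrapolation as in [12]. Matignon's criterion for linear fractional equations [13] suggests the exponent (1). The main step here is to reach that exponent for nonlinear maps. We extend the trajectory harmonically to a half-plane, which turns the condition on Jacobians into an inequality along the trajectory without loss of angle. We combine this with Zames–Falb multipliers [14], the continuation argument of Megretski and Rantzer [15], and a form of recursive regularization [16]. The lower bound follows the polynomial method of [17, 18], with a random rotation as in [19]; see also [20].

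## 2. Basic Concepts

Multiplying $\Psi$ by a positive number does not affect $\Psi$-monotonicity. We put $\kappa=L/\zeta$ and normalize so that
$$\langle\Psi u-\Psi v,u-v\rangle\ge\|u-v\|^2,\qquad \|\Psi u-\Psi v\|\le\kappa\|u-v\|.\tag{2}$$
An operator $B$ is called

(i) *$\mu$-strongly $\Psi$-monotone* if $\langle Bu-Bv,\Psi u-\Psi v\rangle\ge\mu\|u-v\|^2$;

(ii) *$\varsigma$-inverse strongly $\Psi$-monotone* if $\langle Bu-Bv,\Psi u-\Psi v\rangle\ge\varsigma\|Bu-Bv\|^2$.

The *angle* of a real matrix $M$ with positive definite symmetric part is the least $\vartheta\in[0,\pi/2)$ such that
$$|\langle Mp,q\rangle-\langle Mq,p\rangle|\le\tan\vartheta\,\big(\langle Mp,p\rangle+\langle Mq,q\rangle\big)\quad\text{for all }p,q.\tag{3}$$
Equivalently, it is the largest value of $|\arg(v^*Mv)|$ over complex vectors $v=p+iq\ne0$.

We write $\Psi\in\mathcal P(\kappa,\vartheta)$ if (2) holds and, for every finite-dimensional subspace $E$, the Jacobian of $\mathrm{proj}_E\Psi|_E$ satisfies (3) almost everywhere. Every map satisfying (2) lies in $\mathcal P(\kappa,\arccos(1/\kappa))$, because these Jacobians satisfy $\operatorname{Re}v^*Mv\ge\|v\|^2$ and $|v^*Mv|\le\kappa\|v\|^2$. A gradient satisfying (2) lies in $\mathcal P(\kappa,0)$.

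From now on $\Psi\in\mathcal P(\kappa,\vartheta)$, $\alpha$ is given by (1), and $\varphi=\alpha\pi/2=\pi/2-\vartheta$. The letters $C,C_1,c$ denote positive constants depending only on $\kappa$ and $\vartheta$.

For $a\in\ell^2=\ell^2(\mathbb Z;H)$, let $\hat a(\omega)=\sum_ka_ke^{-ik\omega}$, with values in the complexification of $H$. For a bounded scalar function $w$, put
$$[a,b]_w=\operatorname{Re}\int_{-\pi}^{\pi}w(\omega)\langle\hat a(\omega),\hat b(\omega)\rangle\,\frac{d\omega}{2\pi},$$
where the inner product is linear in its first argument. For $w\ge0$, write $\|a\|_w^2=[a,a]_w$. We set
$$d(\omega)=|1-e^{-i\omega}|,$$
so that $2|\omega|/\pi\le d\le|\omega|$ on $[-\pi,\pi]$.

A sequence is *causal* if it vanishes at all sufficiently negative indices. Series in $z$ with finitely many negative powers act on causal sequences through $(za)_k=a_{k-1}$. On Fourier transforms, $z=e^{-i\omega}$.

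## 3. Useful Lemmas

The first lemma is Browder's regularization argument [21] in the variable $\Psi u$. Standard facts on monotone and averaged operators are taken from [22].

**Lemma 2.** *Let $B$ be Lipschitz.*

*(i) If $B$ is $\mu$-strongly $\Psi$-monotone, then it is bijective and $B^{-1}$ is $(\kappa/\mu)$-Lipschitz.*

*(ii) Let $B$ be $\Psi$-monotone with zero set $Z\ne\emptyset$, and let $x\in H$. For $\lambda>0$, the operator $B+\lambda(\cdot-x)$ is $\lambda$-strongly $\Psi$-monotone, and its zero $x_\lambda$ satisfies $\|x_\lambda-x\|\le\kappa\operatorname{dist}(x,Z)$. As $\lambda\to0$, $x_\lambda$ converges strongly to the unique $x^\natural\in Z$ with*
$$\langle x^\natural-x,\Psi v-\Psi x^\natural\rangle\ge0\qquad(v\in Z).\tag{4}$$

*Proof.* (i) Both $\Psi$ and $B\Psi^{-1}$ are strongly monotone and Lipschitz, hence bijective. Also $\mu\|u-v\|^2\le\kappa\|Bu-Bv\|\|u-v\|$.

(ii) The first assertion follows from (2). For $v\in Z$, relative monotonicity gives
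$$\langle x_\lambda-x,\Psi x_\lambda-\Psi v\rangle\le0.\tag{5}$$
Therefore
$$\|x_\lambda-x\|^2\le\langle x_\lambda-x,\Psi x_\lambda-\Psi x\rangle\le\langle x_\lambda-x,\Psi v-\Psi x\rangle\le\kappa\|x_\lambda-x\|\|v-x\|.$$

The operator $B\Psi^{-1}$ is maximal monotone, so $\Psi(Z)$ is closed and convex. Condition (4) is a variational inequality on this set for the strongly monotone Lipschitz map $\Psi^{-1}-x$, and so has a unique solution. By (2) and (5),
$$\|x_\lambda-x^\natural\|^2\le-\langle x^\natural-x,\Psi x_\lambda-\Psi x^\natural\rangle.$$
The family $\Psi x_\lambda$ is bounded and $Bx_\lambda\to0$. Hence its weak cluster points lie in $\Psi(Z)$, and by (4) the right side has nonpositive upper limit. ∎

**Lemma 3** (compare [14]). *Let $w$ be a nonnegative linear combination of powers $d^\sigma$ with $0\le\sigma\le2$. Let $S,S'$ be Lipschitz maps fixing $0$, applied termwise to $e\in\ell^2$. Then $\|Se\|_w\le\operatorname{Lip}(S)\|e\|_w$. If $\langle Su-Sv,S'u-S'v\rangle\ge\mu\|u-v\|^2$ for all $u,v$, then $[Se,S'e]_w\ge\mu\|e\|_w^2$.*

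*Proof.* For $w=1$, use Parseval's identity. For $w=1-\cos h\omega$, use
$$[a,b]_w=\tfrac12\sum_k\langle a_{k+h}-a_k,b_{k+h}-b_k\rangle.$$
For $0<\sigma\le2$, the binomial series gives
$$d^\sigma=2^{\sigma/2}\sum_{j\ge1}p_j(1-\cos^j\omega),\qquad p_j\ge0,\quad\sum_jp_j=1.$$
Each $\cos^j\omega$ is a convex combination of functions $\cos h\omega$, so the general case follows by summation. ∎

The next lemma is the only place where the upper bound uses the angle.

**Lemma 4.** *Let $\chi(\omega)=|\omega|e^{i\varphi\operatorname{sgn}\omega}$. For $x^*\in H$, $e\in\ell^2$ and $y_k=\Psi(x^*+e_k)-\Psi x^*$,*
$$[e,y]_\chi\ge-2\kappa\|e\|_{d^2}^2 .$$

*Proof.* Both sides are continuous in $e\in\ell^2$, so we may assume that $e$ has finite support. Let $E$ be the span of $x^*$ and the $e_k$. Replacing $\Psi$ by $\mathrm{proj}_E\Psi|_E$ does not change the left side. Mollification on $E$ preserves (2) and (3) and converges uniformly. We may thus assume that $H=E$ and that $\Psi$ is smooth.

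For $t\in\mathbb R$ and $s\ge0$, define
$$X(t,s)=\int_{-\pi}^{\pi}\hat e(\omega)e^{i\omega t-|\omega|s}\frac{d\omega}{2\pi},\qquad V=\Psi(x^*+X)-\Psi x^*.$$
The function $X$ is $E$-valued and harmonic, and $X(k,0)=e_k$. As a function of $s$, it is smooth with values in every Sobolev space on $\mathbb R$, and it tends to zero there as $s\to\infty$. Put
$$I(s)=\int_{\mathbb R}\langle-\cos\varphi\,X_s+\sin\varphi\,X_t,\,V\rangle\,dt.$$
Using $X_{ss}=-X_{tt}$ and integrating by parts in $t$, we obtain
$$-I'(s)=\int_{\mathbb R}\Big(\cos\varphi\,\big(\langle X_s,V_s\rangle+\langle X_t,V_t\rangle\big)+\sin\varphi\,\big(\langle X_s,V_t\rangle-\langle X_t,V_s\rangle\big)\Big)dt.$$
At each point, $V_s=MX_s$ and $V_t=MX_t$ with the same Jacobian $M$. Since $\cot\varphi=\tan\vartheta$, the integrand is nonnegative by (3). As $I(s)\to0$, it follows that
$$0\le I(0)=\operatorname{Re}\int_{-\pi}^{\pi}\chi\langle\hat e,\hat V\rangle\frac{d\omega}{2\pi},\tag{6}$$
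where $\hat V$ is the Fourier transform of $V(\cdot,0)$ on $\mathbb R$.

The function $V(\cdot,0)$ and its derivative are square integrable, and $y_k=V(k,0)$. Hence $\hat y(\omega)=\sum_{j\in\mathbb Z}\hat V(\omega+2\pi j)$ almost everywhere. For $|\omega|\le\pi$ we have $\sum_{j\ne0}(\omega+2\pi j)^{-2}\le1/4$. The Cauchy–Schwarz inequality therefore gives
$$\int_{-\pi}^{\pi}\|\hat y-\hat V\|^2\frac{d\omega}{2\pi}\le\frac14\int_{\mathbb R}\|V_t(t,0)\|^2dt\le\frac{\kappa^2}{4}\|e\|_{\omega^2}^2 .$$
Replacing $\hat V$ by $\hat y$ in (6) thus costs at most $\frac\kappa2\|e\|_{\omega^2}^2\le2\kappa\|e\|_{d^2}^2$. ∎

Define
$$\tau=1-\frac\alpha2+3\kappa\sin\varphi,\qquad \Lambda=d^{1-\alpha}(1+3\kappa d\cos\varphi),$$
$$h(z)=z\big(1+\tau(1-z)\big),\qquad N(z)=\frac{(1-z)^\alpha}{h(z)},\qquad K(z)=\frac{\eta}{N(z)},$$
where $\eta$ is fixed by the next lemma. The weight $\Lambda$ is covered by Lemma 3, and $d^{1-\alpha}\le\Lambda\le Cd^{1-\alpha}$.

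**Lemma 5.** *There is $\eta=\eta(\kappa,\vartheta)>0$ with the following property. Let $B$ be $1$-Lipschitz and $\mu$-strongly $\Psi$-monotone, with $0<\mu\le1$ and $Bx^*=0$. For every causal $f\in\ell^2$, the causal solution of*
$$e=K(f-g),\qquad g_k=B(x^*+e_k),\tag{7}$$
*belongs to $\ell^2$ and satisfies*
$$\|e\|_\Lambda\le\frac{2\kappa}{\mu}\|f\|_\Lambda.\tag{8}$$

*Proof.* The power series $K$ has no constant term, so (7) determines $e$ recursively.

*Step 1: the estimate, assuming $e\in\ell^2$.* Let $y$ be as in Lemma 4. The coefficients of $(1-z)^\alpha$ are summable, so (7) gives
$$N\hat e=\eta(\hat f-\hat g).\tag{9}$$
For $0<\omega\le\pi$ we have $(1-z)^\alpha=d^\alpha e^{i\varphi}e^{-i\alpha\omega/2}$. Expanding at $\omega=0$,
$$\Lambda N=\omega e^{i\varphi}\Big(1+\big(3\kappa\cos\varphi-i(\tau-1+\tfrac\alpha2)\big)\omega\Big)+O(\omega^3)=\omega e^{i\varphi}+3\kappa\omega^2+O(\omega^3).$$
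By conjugate symmetry, $|\Lambda N-\chi-3\kappa d^2|\le Cd^3$ on $[-\pi,\pi]$. Lemmas 3 and 4 now yield
$$[e,y]_{\Lambda N}\ge\kappa\|e\|_{d^2}^2-C\|e\|_{d^4}\|e\|_{d^2}.$$
Since $|N|\ge cd$ and $d^2\le4\Lambda$, equation (9) and Lemma 3 give
$$\|e\|_{d^4}\le C\eta\|f-g\|_{d^2}\le C\eta\big(\|f\|_\Lambda+\|e\|_{d^2}\big).$$
These constants do not depend on $\eta$. Hence
$$[e,y]_{\Lambda N}\ge(1-C_1\eta)\|e\|_{d^2}^2-C_1\eta\|f\|_\Lambda\|e\|_{d^2}\ge-\eta\|f\|_\Lambda^2,$$
provided that $C_1\eta\le1/2$ and $C_1^2\eta\le2$. By Lemma 3 and (9),
$$\mu\|e\|_\Lambda^2\le[g,y]_\Lambda=[f,y]_\Lambda-\eta^{-1}[e,y]_{\Lambda N}\le\kappa\|f\|_\Lambda\|e\|_\Lambda+\|f\|_\Lambda^2.$$
Because $\mu\le1\le\kappa$, this implies (8).

*Step 2: a bound in $\ell^2$, under the same assumption.* The function $N$ is continuous on the circle and vanishes at $\omega=0$. Thus $|N|/\eta\le\mu/(2\kappa)+C_\mu\Lambda^{1/2}$, where $C_\mu$ may also depend on $\mu$. Lemma 2(i) and (9) give
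$$\|e\|_{\ell^2}\le\frac\kappa\mu\|g\|_{\ell^2}\le\frac12\|e\|_{\ell^2}+\frac\kappa\mu\big(\|f\|_{\ell^2}+C_\mu\|e\|_\Lambda\big).$$
With (8), we obtain $\|e\|_{\ell^2}\le\Gamma\|f\|_{\ell^2}$, where $\Gamma$ depends only on $\mu,\kappa,\vartheta$.

*Step 3: removing the assumption.* For $0\le\sigma\le1$, the operator
$$B_\sigma=\sigma B+(1-\sigma)\mu(\cdot-x^*)$$
satisfies the same hypotheses as $B$. Call $\sigma$ *stable* if the solution of (7) for $B_\sigma$ lies in $\ell^2$ for every causal $f\in\ell^2$.

For $\sigma=0$ the system is linear, with transfer function
$$\frac{\eta h(z)}{(1-z)^\alpha+\mu\eta h(z)}.$$
A zero of the denominator in the closed unit disc would satisfy $|1-z|^\alpha\le\eta(1+2\tau)$. Decrease $\eta$ so that this forces $\operatorname{Re}h(z)>0$, which is possible because $h(1)=1$. Since $\operatorname{Re}(1-z)^\alpha\ge0$, there is then no such zero. The transfer function is bounded and analytic in the disc, so $0$ is stable.

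Suppose that $\sigma'$ is stable and $|\sigma-\sigma'|\le1/(4\Gamma)$. The solution $e$ for $\sigma$ solves the system for $\sigma'$ after $f_k$ is changed by a vector of norm at most $2|\sigma-\sigma'|\|e_k\|$. Truncating this forcing after index $n$ does not change $e_k$ for $k\le n$. Step 2, applied to $B_{\sigma'}$, gives
$$\|e1_{k\le n}\|_{\ell^2}\le\Gamma\|f\|_{\ell^2}+\tfrac12\|e1_{k\le n}\|_{\ell^2}.$$
Letting $n\to\infty$ shows that $\sigma$ is stable. Finitely many such steps reach $\sigma=1$. ∎

The last lemma is a form of the Bernstein–Walsh inequality. Let
$$\Sigma=\{\gamma e^{\pm i\vartheta}:\gamma\in\mathbb C,\ \operatorname{Re}\gamma\ge|\gamma|^2\}.$$

**Lemma 6.** *For every integer $n\ge1$ and every $t>0$, there are finitely many $\lambda_i\in\Sigma$ and weights $\nu_i\ge0$ with sum $1$ such that every polynomial $q$ of degree at most $n$ satisfies*
$$\Big(\sum_i\nu_i|q(\lambda_i)|^2\Big)^{1/2}\ge\exp\!\big(-2n(t/\cos\vartheta)^{1/\alpha}\big)\,|q(-t)|.$$

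*Proof.* The map $\lambda\mapsto1-(\cos\vartheta)/\lambda$ sends the complement of $\Sigma$ in the Riemann sphere onto the sector $|\arg|<\alpha\pi/2$. Put
$$\xi=\Big(1-\frac{\cos\vartheta}{\lambda}\Big)^{1/\alpha},\qquad\Theta=\frac{\xi-1}{\xi+1}.$$
Then $\Theta$ maps this complement conformally onto the unit disc and vanishes at infinity. At $\lambda=-t$ we have $\xi-1\ge(\cos\vartheta/t)^{1/\alpha}$. The maximum principle for $q\Theta^n$ gives
$$|q(-t)|\le G\max_\Sigma|q|,\qquad G=\exp\!\big(2n(t/\cos\vartheta)^{1/\alpha}\big).$$
By finite-dimensional duality and Carathéodory's theorem, there is a finite representation $q(-t)=\sum_ia_iq(\lambda_i)$, valid for all these $q$, with $\lambda_i\in\Sigma$ and $\sum|a_i|\le G$. Take $\nu_i=|a_i|/\sum_j|a_j|$ and apply the Cauchy–Schwarz inequality. ∎

## 4. Main Results

We now state the method, prove its convergence, and show that its rate is optimal. Let $A$ be as in Problem 1, with Lipschitz constant at most $\ell$. The coefficients of $(1-z)^{-\alpha}$ are
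$$b_0=1,\qquad b_k=\frac{k-1+\alpha}{k}\,b_{k-1}.$$

**Algorithm 7.** Choose $u_0\in H$, and let $j_0$ be the least integer with $4^{j_0}\ge2\kappa$. Put $\mu_j=4^{-j}/(4\kappa)$ and $T_j=\lceil C_*4^{j/\alpha}\rceil$, where $C_*=C_*(\kappa,\vartheta)$ is fixed in Proposition 9.

*Step 1 (fractional iteration).* Given an operator $B$, a point $x_0$ and an integer $T\ge1$, set $g_{-1}=0$. For $0\le k<T$, compute
$$g_k=Bx_k,\qquad x_{k+1}=x_0-\eta\sum_{i=0}^kb_{k-i}\big(g_i+\tau(g_i-g_{i-1})\big).\tag{10}$$
Write $\mathcal F_T(B,x_0)=(x_1+\dots+x_T)/T$.

*Step 2 (recursion).* Put $\mathcal S_0(B,x)=x$. For $j\ge1$, let $B'=B+\mu_j(\cdot-x)$ and compute
$$x'=\mathcal S_{j-1}(B,x),\qquad \bar x=\mathcal F_{T_j}(B',x'),\qquad \mathcal S_j(B,x)=\mathcal S_{j-1}(B',\bar x).$$

*Step 3 (outer sequence).* For $j\ge1$, compute
$$u_j=\mathcal S_{j+j_0}(A_j,u_{j-1}),\qquad A_j=\frac{A}{2\ell}+4^{-j}(\cdot-u_0).$$
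The output $u^{(n)}$ after $n$ evaluations of $A$ is the last completed $u_j$.

The map $\Psi$ appears nowhere in these steps.

**Proposition 8.** *If $B$, $\mu$ and $x^*$ are as in Lemma 5, then*
$$\|\mathcal F_T(B,x_0)-x^*\|\le\frac{C}{\sqrt{\mu T^\alpha}}\cdot\frac{\|Bx_0\|}{\mu}.$$

*Proof.* We give the iteration an artificial past that starts at $x^*$. Let $\rho=\|Bx_0\|$ and $m=\lceil\mu^{-1/\alpha}\rceil$. Put $r_k=(1+k/m)Bx_0$ for $-m\le k<0$, and $r_k=0$ otherwise. Define
$$p_k=\begin{cases}B^{-1}r_k-x^*,&k<0,\\ x_0-x^*,&0\le k\le T,\\ \big(1-(k-T)/m\big)_+(x_0-x^*),&k>T.\end{cases}$$
Both sequences have finite support. Since $zN(z)$ is bounded and analytic in the disc, $f=r+\eta^{-1}Np$ is causal and belongs to $\ell^2$.

For this forcing, (7) reads $e=p+K(r-g)$. By induction, $e_k=p_k$ and $g_k=r_k$ for $k<0$. Comparing with (10), we then get $e_k=x_k-x^*$ for $0\le k\le T$.

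The total variation of $r$ is at most $2\rho$, so $\|\hat r\|\le\rho\min(m,2/d)$. Integration gives
$$\|r\|_\Lambda^2\le Cm^\alpha\rho^2.$$
The sequence $q=(1-z)p$ has at most $2m$ nonzero terms. By Lemma 2(i), each has norm at most $\kappa\rho/(\mu m)$. Hence $\|\hat q\|\le C\rho/\mu$ and $\|q\|_{\ell^2}^2\le C\rho^2/(\mu^2m)$. Splitting the integral at $|\omega|=1/m$, we find
$$\|Np\|_\Lambda^2\le C\int_{-\pi}^{\pi}d^{\alpha-1}\|\hat q\|^2\,d\omega\le Cm^{-\alpha}\rho^2/\mu^2.$$
By the choice of $m$, $\|f\|_\Lambda^2\le C\rho^2/\mu$. Lemma 5 then gives $\|e\|_\Lambda^2\le C\rho^2/\mu^3$.

Finally, Parseval's identity and the Cauchy–Schwarz inequality yield
$$\Big\|\frac1T\sum_{k=1}^Te_k\Big\|^2\le\|e\|_\Lambda^2\int_{-\pi}^{\pi}\min\Big(1,\frac2{Td}\Big)^2d^{\alpha-1}\frac{d\omega}{2\pi}\le CT^{-\alpha}\|e\|_\Lambda^2 .\qquad∎$$

**Proposition 9.** *The constant $C_*$ can be chosen so that the following holds. Let $B$ be $\Psi$-monotone with a zero and with $\operatorname{Lip}(B)\le1-\sum_{i=1}^j\mu_i$. Put $R=\operatorname{dist}(x,B^{-1}(0))$. Then $x^+=\mathcal S_j(B,x)$ is computed with at most $C4^{j/\alpha}$ evaluations, and*
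$$\|Bx^+\|\le4^{-j}R,\qquad\|x^+-x\|\le2\kappa R.$$

*Proof.* Choose $C_*$ so that the factor $C/\sqrt{\mu_jT_j^\alpha}$ in Proposition 8 is at most $1/(144\kappa)$ for every $j$. The case $j=0$ is immediate.

Let $j\ge1$, and let $x^*$ be the zero of $B'$. Lemma 2 gives $\|x^*-x\|\le\kappa R$. By induction,
$$\|B'x'\|\le4^{1-j}R+2\kappa\mu_jR=18\kappa\mu_jR.$$
Proposition 8 therefore gives $\|\bar x-x^*\|\le R/8$. The induction hypothesis also applies to $B'$, so
$$\|B'x^+\|\le\tfrac12\,4^{-j}R,\qquad\|x^+-\bar x\|\le\tfrac14\kappa R.$$
Consequently $\|x^+-x\|\le\kappa R/4+R/8+\kappa R\le2\kappa R$, and
$$\|Bx^+\|\le\|B'x^+\|+2\kappa\mu_jR\le4^{-j}R.$$
The evaluation counts satisfy $n_0=0$ and $n_j=2n_{j-1}+T_j$. Since $4^{1/\alpha}\ge4$, this gives $n_j\le C4^{j/\alpha}$. ∎

As $\sum_i\mu_i\le1/12$, Proposition 9 applies for every $j$ when $\operatorname{Lip}(B)\le3/4$.

**Theorem 10.** *Let $A$ be $\ell$-Lipschitz and $\Psi$-monotone for some $\Psi\in\mathcal P(\kappa,\vartheta)$. Suppose that $Z=A^{-1}(0)\neq\emptyset$, and put $R=\operatorname{dist}(u_0,Z)$.*

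*(i) The outputs of Algorithm 7 converge strongly to the point $x^\natural\in Z$ determined by (4) with $x=u_0$. For every $n\ge1$,*
$$\|Au^{(n)}\|\le C\ell R\,n^{-(1-2\vartheta/\pi)}.$$

*(ii) Suppose also that $A$ is $\mu$-strongly $\Psi$-monotone, and let $j$ be the least integer with $4^j\ge4\kappa\ell/\mu$. For $0<\varepsilon\le1/2$, repeated application of $\mathcal S_j(A/(2\ell),\cdot)$ to $u_0$ reaches distance $\varepsilon R$ from the zero within*
$$C(\ell/\mu)^{1/\alpha}\log(1/\varepsilon)$$
*evaluations.*

*Proof.* (i) Let $v_j$ be the zero of $A_j$, and put $\delta_j=\|u_{j-1}-v_j\|$. By Lemma 2, $\|v_j-u_0\|\le\kappa R$ and $v_j\to x^\natural$. Proposition 9 and Lemma 2(i) give
$$\|A_ju_j\|\le\frac{4^{-j}\delta_j}{2\kappa},\qquad\|u_j-v_j\|\le\frac{\delta_j}2 .$$
Thus $\delta_1\le\kappa R$ and $\delta_{j+1}\le\delta_j/2+\|v_{j+1}-v_j\|$. It follows that $\delta_j\le4\kappa R$ and $\delta_j\to0$, so $u_j\to x^\natural$.

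Moreover, $\|u_j-u_0\|\le3\kappa R$, and hence
$$\|Au_j\|\le2\ell\big(\|A_ju_j\|+4^{-j}\|u_j-u_0\|\big)\le10\kappa\ell R\,4^{-j}.$$
The final bound also holds for $j=0$. If $u^{(n)}=u_j$, then $u_{j+1}$ is unfinished, so $n\le C4^{(j+1)/\alpha}$ by Proposition 9. This proves the rate.

(ii) By Proposition 9 and Lemma 2(i), one application multiplies the distance to the zero by at most $2\kappa\ell4^{-j}/\mu\le1/2$. It costs at most $C(\ell/\mu)^{1/\alpha}$ evaluations. ∎

The lower bound can be built from any matrix of angle $\vartheta$. In the next theorem, an algorithm is defined in every finite dimension. It may choose its queries and output arbitrarily from previous answers and a random seed.

**Theorem 11.** *Let $M$ be a real matrix satisfying (2), with angle exactly $\vartheta$. Let $n\ge1$ and $0<\mu\le1/2$. For every randomized algorithm making at most $n$ evaluations, there are a linear map $\Psi$, orthogonally similar to $M\oplus\dots\oplus M$, and an affine operator $A$ with the following properties.*

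*(i) The operator $A$ is $1$-Lipschitz, $\mu$-strongly $\Psi$-monotone and $1$-inverse strongly $\Psi$-monotone. Its zero $x^*$ has norm $1$.*

*(ii) With probability at least $3/4$, the output $u$ satisfies*
$$\|u-x^*\|\ge\tfrac12\exp\!\Big(-2(n+1)\big(2\kappa\mu/\cos\vartheta\big)^{1/\alpha}\Big).\tag{11}$$

*In particular, for $\mu=\frac12(n+1)^{-\alpha}$ we have $\|Au\|\ge cn^{-\alpha}$ with that probability.*

*Proof.* Let $M$ have size $m$. Regard $\mathbb C^m$ as a real Euclidean space, on which $M$ acts as $M\oplus M$. Apply Lemma 6 with degree $n+1$ and $t=2\kappa\mu$, and write $\lambda_i=\gamma_ie^{\pm i\vartheta}$ with $\operatorname{Re}\gamma_i\ge|\gamma_i|^2$.

Choose a unit vector $v_i\in\mathbb C^m$ with $v_i^*Mv_i=\rho_ie^{\pm i\vartheta}$, using the same sign. Here $\rho_i\ge1$. Define
$$F_i=\frac{\gamma_i}{2\kappa\rho_i}v_iv_i^*,\qquad S_i=F_iM+\mu I.$$
Then $\|F_iM\|\le1/2$ and $S_iv_i=(\mu+\lambda_i/(2\kappa))v_i$. In the real inner product, $\langle F_iy,y\rangle\ge2\|F_iy\|^2$. Therefore
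$$\langle S_ix,Mx\rangle\ge2\|F_iMx\|^2+\mu\|x\|^2\ge\max\big(\|S_ix\|^2,\ \mu\|x\|^2\big).\tag{12}$$
On $H_0=\bigoplus_i\mathbb C^m$, put $S=\bigoplus_iS_i$ and $v=(\sqrt{\nu_i}\,v_i)_i$. By Lemma 6, every real polynomial $p$ of degree at most $n+1$ with $p(0)=1$ satisfies
$$\|p(S)v\|\ge\exp\!\Big(-2(n+1)\big(2\kappa\mu/\cos\vartheta\big)^{1/\alpha}\Big).\tag{13}$$

Let $D=6(n+1)\dim_{\mathbb R}H_0$, and fix a unit vector $a\in\mathbb R^D$. On $H_0\otimes\mathbb R^D$, put $\tilde S=S\otimes I$, and let $U$ be a Haar-distributed orthogonal map. Define
$$x^*=U(v\otimes a),\qquad Ax=U\tilde SU^{\top}(x-x^*),\qquad\Psi=U(M\oplus\dots\oplus M)U^{\top}.$$
Property (i) follows from (12) and $\|S_i\|\le1$.

Fix the seed. We may assume that exactly $n$ queries $x_1,\dots,x_n$ are made, and we write $x_{n+1}=u$. Reveal $U$ successively on the subspaces
$$E_0=\operatorname{span}\{Sv\otimes a\},\qquad E_k=E_{k-1}+\operatorname{span}\{U^\top x_k,\ \tilde SU^\top x_k\}.$$
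The revealed part determines all previous answers, and hence the next query. Conditionally on it, the remaining part of $U$ is a uniformly distributed isometry between the orthogonal complements. Thus the component of $U^\top x_k$ orthogonal to $E_{k-1}$, if nonzero, has a uniformly distributed direction. On an enlarged probability space we may therefore write
$$U^\top x_k\in E_{k-1}+\mathbb R\,G_k,$$
where $G_1,\dots,G_{n+1}$ are independent standard Gaussian vectors.

Let $W\subset\mathbb R^D$ be the smallest subspace such that every $G_k$ lies in $H_0\otimes W$. That space is invariant under $\tilde S$, so induction gives
$$U^\top u\in\operatorname{span}\{Sv,\dots,S^{n+1}v\}\otimes a+H_0\otimes W.$$
Projecting onto $H_0\otimes W^\perp$, we obtain
$$\|u-x^*\|\ge\|p(S)v\|\,\|\mathrm{proj}_{W^\perp}a\|$$
for a polynomial $p$ as in (13).

The law of $W$ is rotation invariant and $\dim W\le D/6$. Hence $\mathbb E\|\mathrm{proj}_Wa\|^2\le1/6$. By Markov's inequality, $\|\mathrm{proj}_{W^\perp}a\|\ge1/2$ with probability at least $7/9$. Averaging over the seed shows that some fixed $U$ satisfies (ii). The last assertion follows from $\|Au\|\ge(\mu/\kappa)\|u-x^*\|$. ∎

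For $0\le\vartheta\le\arccos(1/\kappa)$, take $M$ to be $1/\cos\vartheta$ times the plane rotation through $\vartheta$. Theorem 11 then shows that Theorem 10(i) is optimal for $\mathcal P(\kappa,\vartheta)$ up to the constant. By (11), reaching distance $\varepsilon$ with probability above $1/4$ requires
$$n+1\ge c\mu^{-1/\alpha}\log\frac1{2\varepsilon},$$
which matches Theorem 10(ii). The choice $\vartheta=\arccos(1/\kappa)$ gives the exponent $\frac2\pi\arcsin(\zeta/L)$ stated in the introduction.

Since $\Psi$ is unknown, its constants may be unknown too.

**Corollary 12.** *There is a single method, using only $u_0$ and values of $A$, that converges strongly to $x^\natural$ on every instance of Theorem 10(i). Its residual after $n$ evaluations is $O(n^{-\beta})$ for every $\beta<\alpha$, with a constant depending on $\beta$ and the instance.*

*Proof.* Enumerate the rational triples $(\ell',\kappa',\vartheta')$ with $\ell',\kappa'\ge1$ and $0\le\vartheta'<\pi/2$. At stage $j$, put $B_j=A+4^{-j}(\cdot-u_0)$. For each triple, run the method of Theorem 10(ii) on $B_j$ from $u_0$ with $\mu=4^{-j}$, evaluating $B_j$ after each application. Interleave the runs so that each receives a fixed positive share of the evaluations. End the stage at the first evaluated point $u_j$ with $\|B_ju_j\|\le16^{-j}$.

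By Lemma 2, the zero of $B_j$ lies within $\kappa R$ of $u_0$. Any fixed triple with $\ell'\ge\ell+1$, $\kappa'\ge\kappa$ and $\vartheta'\ge\vartheta$ therefore ends the stage within $O(j4^{j/\alpha'})$ evaluations, where $\alpha'=1-2\vartheta'/\pi$. Also, $u_j$ lies within $\kappa4^{-j}$ of that zero. Thus $u_j\to x^\natural$ and $\|Au_j\|=O(4^{-j})$. Choosing a triple with $\alpha'>\beta$ completes the proof. ∎

We finally return to the split problem of [1]. Let $Q\subset H$ be nonempty, closed and convex, and let $\varrho:Q\times Q\to\mathbb R$ satisfy conditions $(\mathfrak F1)$–$(\mathfrak F4)$ of that paper. Its resolvent $J:H\to Q$ is firmly nonexpansive, and $\operatorname{Fix}J=\mathrm{EP}(\varrho,Q)$ [23]. Given $G:H\to H$, let $\Upsilon$ be the set of $u\in Q$ such that
$$\langle Gu,y-\Psi u\rangle\ge0\quad(y\in Q),\qquad\Psi u\in\mathrm{EP}(\varrho,Q).$$

**Corollary 13.** *Suppose that a positive multiple of $\Psi:H\to H$ belongs to $\mathcal P(\kappa,\vartheta)$ and that $\Psi(Q)=Q$. Let $G$ be $\varsigma$-inverse strongly $\Psi$-monotone, and let $\Upsilon\ne\emptyset$. Then Algorithm 7, applied to*
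$$Au=\Psi u-J\,\mathrm{proj}_Q(\Psi u-\varsigma Gu),$$
*converges strongly to a point of $\Upsilon$ with residual $O(n^{-\alpha})$, and never inverts $\Psi$.*

*Proof.* The map $P=\mathrm{proj}_Q(I-\varsigma G\Psi^{-1})$ is averaged, and $\operatorname{Fix}J\cap\operatorname{Fix}P=\Psi(\Upsilon)\ne\emptyset$. Hence $JP$ is nonexpansive with fixed point set $\Psi(\Upsilon)$ [22, Chapter 4]. Therefore $A=(I-JP)\Psi$ is Lipschitz and $\Psi$-monotone, with zero set $\Upsilon$. Apply Theorem 10. ∎

Unlike [1], Corollary 13 requires $\Psi$ to be Lipschitz and both maps to be defined on all of $H$. Theorem 11 concerns methods that see only $A$; it does not limit methods that also use separate values of $\Psi$.
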